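# Characterizing the Set of Matchings with Bounded Unpopularity Margin under Preference Lists with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-sided preference lists with ties, Matsui and Hamaguchi described the set of popular matchings by one pair, consisting of a set of usable edges and a set of posts that must be matched. We show that, for every fixed $k$, the set of matchings with unpopularity margin at most $k$ is described by $O(n^k)$ such pairs, where $n$ is the number of vertices. This holds for arbitrary positive integer voting weights, and the exponent is optimal. Consequently, for fixed $k$, a minimum cost matching of margin at most $k$ can be found in strongly polynomial time.

## 1 Introduction

This paper characterizes the matchings that lose no election by more than $k$ votes, in a bipartite graph with one-sided preference lists with ties. The case $k=0$ is that of popular matchings, a notion due to Gärdenfors [6]. Abraham et al. [1] showed how to find a popular matching in polynomial time. The set of all popular matchings was described through switching graphs by McDermid and Irving [14] for strict lists, and by Nasre [16] for lists with ties. Matsui and Hamaguchi [12] described it through a minimum cover, as the vertex set of one face of the assignment polytope. Characterizations of popularity are also known for weighted applicants (Mestre [15]), under a matroid constraint (Kavitha, Makino, Schlotter and Yokoi [11]), and for the two combined (Iwamasa et al. [8]). All of these concern $k=0$.

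Popular matchings need not exist. McCutchen [13] therefore introduced the unpopularity margin, and proved that minimizing it is NP-hard. Kavitha, Király, Matuschke, Schlotter and Schmidt-Kraepelin [10] studied the more general model in which only perfect matchings compete. For unit weights and partially ordered preferences, they find *one* solution of margin at most $k$ in $O(m^{k+1}n^{5/2})$ time, in a graph with $n$ vertices and $m$ edges. In their model, cost minimization is NP-hard already for $k=0$ and strict lists.

We extend the theorem of [12] to every margin $k$ and to arbitrary positive integer weights. For fixed $k$, the *whole set* of matchings of margin at most $k$ consists of the vertices of $O(n^k)$ faces, which we construct in strongly polynomial time. This solves the minimum cost problem for every fixed $k$. To our knowledge, no polynomial algorithm was known even for $k=1$ and unit weights. For unit weights the faces have an explicit form, and one solution can be found in $O(n^{k+1/2}m)$ time. We also show that the exponent in the number of faces is optimal, and we give lower bounds that rule out efficient cost minimization for matroids given by an oracle and, unless P = NP, for partial orders.

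## 2 Main Result

An instance is a bipartite graph $G=(A\cup P,E)$ without isolated vertices, where $A$ is the set of *applicants* and $P$ is the set of *posts*. Put $n=|A|+|P|$ and $m=|E|$. Each applicant $a$ has a positive integer *weight* $w(a)$ and ranks her neighbors in a weak order. Her unique worst neighbor is her *last resort* $l(a)$, which is adjacent to no other applicant. Let $P^\circ$ be the set of posts that are not last resorts. Matchings of $G$ are always assumed to match every applicant, and $M(a)$ denotes the post of $a$ in $M$. Matchings of auxiliary graphs need not have this property.

Let $\mathrm{vote}_a(q,p)$ be $1$ if $a$ prefers $q$ to $p$, $-1$ if she prefers $p$ to $q$, and $0$ otherwise. The *unpopularity margin* of a matching $M$ is
$$\mu(M)=\max_N\sum_{a\in A}w(a)\,\mathrm{vote}_a(N(a),M(a)),$$
where $N$ ranges over all matchings of $G$. For an integer $k\ge0$, put $\mathcal M_k=\{M\mid \mu(M)\le k\}$. Thus $\mathcal M_0$ is the set of popular matchings.

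For $\widetilde E\subseteq E$ and $\widetilde P\subseteq P$, the *cell* $\mathcal C(\widetilde E,\widetilde P)$ is the set of matchings $M\subseteq\widetilde E$ of $G$ that match every post in $\widetilde P$. A cell may be empty. A *cover* of a graph is a vertex set meeting every edge.

Let $E_1$ join each applicant to her most preferred posts, and put $G_1=(A\cup P,E_1)$. Let $E_2$ consist of $E_1$ and the edges joining each applicant to her most preferred posts among those missed by some maximum matching of $G_1$. The result that we extend is the following.

**Theorem 1** (Matsui and Hamaguchi [12]). *Suppose that all weights are $1$ and $\mathcal M_0\neq\emptyset$. Let $X$ be a minimum cover of $G_1$. Let $\widetilde E$ consist of the edges of $E_1$ with exactly one end in $X$ and the edges of $E_2$ with no end in $X$. Then $\mathcal M_0=\mathcal C(\widetilde E,P\cap X)$.*

For a *price vector* $y\in\mathbb Z_{\ge0}^P$ and an edge $(a,p)$, define
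$$u_y(a,p)=\max_{q:\,(a,q)\in E}\bigl(w(a)\,\mathrm{vote}_a(q,p)-y(q)\bigr).$$
Our main result is as follows.

**Theorem 2.** *Fix an integer $k\ge0$. For arbitrary positive integer weights, one can construct a list of $O(n^k)$ pairs $(x,y)\in\mathbb Z_{\ge0}^{A\cup P}\times\mathbb Z_{\ge0}^P$ such that $\mathcal M_k$ is the union of the cells given by*
$$\widetilde E=\{(a,p)\in E\mid y(p)+u_y(a,p)\le x(a)+x(p)\},\qquad \widetilde P=\{p\in P\mid y(p)>x(p)\}.\tag{1}$$
*The construction takes $O(n^{k+1/2}m^2)$ arithmetic operations. The hidden constants depend only on $k$, and for $k=0$ the list has one pair.*

For unit weights, each cell can be read off from one minimum cover. For an edge $(a,p)$, let $B(a,p)$ be the set of posts that $a$ prefers to $p$. Let $W(a,p)$ consist of $B(a,p)$, the post $p$, and the posts tied with $p$ on her list.

A *$k$-seed* is a quadruple $(D,T,R,S)$ with $D,T\subseteq P^\circ$ and $R,S\subseteq A$ such that

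- $|D|+|T|+|R|\le k$, and
- the applicants $a\in S$ have distinct neighbors $\pi(a)$ with $W(a,\pi(a))\subseteq D$.

Given a seed, form a graph $H$ as follows. Join each $a\in A\setminus(R\cup S)$ to her most preferred posts outside $D$, and then delete $T$ and all last resorts. Let $X$ be the minimum cover of $H$ containing the most posts, which is unique by Lemma 2 below. Put $Q=D\cup T\cup(X\cap P)$. The *cell of the seed* is given by $\widetilde P=Q\setminus T$ and
$$\begin{aligned}\widetilde E={}&\{(a,p)\in E\mid p\in\widetilde P,\ B(a,p)\subseteq D,\ W(a,p)\subseteq Q\}\\&\cup\{(a,p)\in E\mid p\notin\widetilde P,\text{ and }a\in R\text{ or }B(a,p)\subseteq Q\}.\end{aligned}$$

**Theorem 3.** *Suppose that all weights are $1$. For every $k\ge0$, the set $\mathcal M_k$ is the union of the cells of the $k$-seeds. For $1\le k\le n$, there are at most $(8\mathrm en/k)^k\le \mathrm e^8n^k$ seeds. All their cells can be constructed in $O(n^{k+1/2}m)$ time.*

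For $k=0$ the only seed is $(\emptyset,\emptyset,\emptyset,\emptyset)$, and we recover the cell of Theorem 1.

## 3 Characterization of the Set of Nearly Popular Matchings

As in [10, 11, 12], we start from linear programming duality. The idea of distributing $k$ units of dual slack comes from [10], where the slack is placed on edges that are then forced into the matching. Treating heavier applicants first goes back to [15]. The new step is to show that a maximal optimal dual solution is determined by $k$ *vertices* and a bounded amount of further information.

For a vector $y$ and a set $Z$, write $y(Z)=\sum_{v\in Z}y(v)$. For any matchings $M,N$ and any price vector $y$, we have $w(a)\mathrm{vote}_a(N(a),M(a))\le y(N(a))+u_y(a,M(a))$. Summing over $a$ gives
$$\mu(M)\le y(P)+\sum_{e\in M}u_y(e).\tag{2}$$

We first split this bound into levels. A *level sequence* $\mathcal Q=(Q_1,Q_2,\dots)$ consists of subsets of $P^\circ$, only finitely many of which are nonempty. Its price vector is $y(p)=|\{t\mid p\in Q_t\}|$. It is *nested* if $Q_1\supseteq Q_2\supseteq\cdots$, or equivalently if $Q_t=\{p\mid y(p)\ge t\}$ for all $t$. For $t\ge1$, an edge $(a,p)$ is called

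- *$t$-secure* if $t\le w(a)$, $B(a,p)\subseteq Q_{t+w(a)}$ and $W(a,p)\subseteq Q_t$;
- *$t$-envious* if $t\le w(a)$ and $B(a,p)\not\subseteq Q_t$.

Let $\mathrm{sec}(e)$ and $\mathrm{env}(e)$ be the numbers of levels at which $e$ is secure and envious, respectively. Define
$$g(M,\mathcal Q)=\sum_{t\ge1}|Q_t|+\sum_{e\in M}\bigl(\mathrm{env}(e)-\mathrm{sec}(e)\bigr).$$

**Lemma 1.** *Let $M$ be a matching. Every level sequence satisfies $g(M,\mathcal Q)\ge\mu(M)$. Moreover, equality holds for some nested sequence with the following property: replacing any one term by a proper superset within $P^\circ$ strictly increases $g(M,\mathcal Q)$.*

**Proof.** Let $y$ be the price vector of $\mathcal Q$. Fix an edge $e=(a,p)$ and write $w=w(a)$. We claim that
$$u_y(e)\le \mathrm{env}(e)-\mathrm{sec}(e),\quad\text{with equality if $\mathcal Q$ is nested.}\tag{3}$$
A post $q\in B(a,p)$ lies in $Q_t$ for each non-envious level $t\le w$, and in $Q_{t+w}$ for each secure level $t$. Hence $y(q)\ge w-\mathrm{env}(e)+\mathrm{sec}(e)$. A post $q\in W(a,p)\setminus B(a,p)$ has $y(q)\ge\mathrm{sec}(e)$. A worse post contributes at most $-w\le-\mathrm{sec}(e)$ to the maximum defining $u_y(e)$. This proves the inequality.

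Now let $\mathcal Q$ be nested. Let $\beta$ and $\gamma$ be the minima of $y$ on $B(a,p)$ and $W(a,p)$, with $\min\emptyset=\infty$. Since $y(l(a))=0$, we have $u_y(e)=\max\{w-\beta,-\gamma,-w\}$. Also
$$\mathrm{env}(e)=\max\{0,w-\beta\},\qquad \mathrm{sec}(e)=\max\{0,\min\{w,\beta-w,\gamma\}\}.$$
Equality in (3) follows in each of the cases $\beta\le w$ and $\beta>w$.

By (2) and (3), $g(M,\mathcal Q)\ge\mu(M)$. To attain equality, put $b(a)=w(a)\mathrm{vote}_a(l(a),M(a))$. Give each edge $(a,q)$ with $q\in P^\circ$ the nonnegative integer value $w(a)\mathrm{vote}_a(q,M(a))-b(a)$. The maximum value of a set of disjoint such edges is $\mu(M)-b(A)$. By Egerváry's theorem [18], there are nonnegative integer vectors $\alpha$ on $A$ and $y$ on $P^\circ$ such that $\alpha(a)+y(q)$ is at least the value of each edge $(a,q)$, and
$$\alpha(A)+y(P^\circ)=\mu(M)-b(A).$$
Set $y=0$ on last resorts. Then $u_y(a,M(a))\le\alpha(a)+b(a)$ for every $a$, so (2) is an equality. By (3), the nested sequence with price vector $y$ attains $\mu(M)$.

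Since $g(M,\mathcal Q)\ge\sum_t|Q_t|-w(A)$, among the sequences attaining $\mu(M)$ there is one of maximum total size $\sum_t|Q_t|$. By (3), we may replace it by the nested sequence with the same price vector. Any enlargement of this sequence has greater total size, and so does not attain $\mu(M)$. QED

We call a nested sequence as in Lemma 1 a *certificate* of $M$. Its terms will be recovered by the following operation.

**Lemma 2.** *Let $A'\subseteq A$, and let $F(a)$ be a set of neighbors of $a$ for each $a\in A'$. For $Y\subseteq P^\circ$, put*
$$h(Y)=|Y|+|\{a\in A'\mid F(a)\not\subseteq Y\}|.$$
*For each $Z\subseteq P^\circ$, the minimizers of $h$ subject to $Z\subseteq Y\subseteq P^\circ$ have a largest member $\mathrm{cl}(Z)$, and the following hold.*

1. *If $Z\subseteq Z'$, then $\mathrm{cl}(Z)\subseteq\mathrm{cl}(Z')$.*
2. *If $Y\supsetneq\mathrm{cl}(Z)$, then $h(Y)>h(\mathrm{cl}(Z))$. In particular, $\mathrm{cl}(\mathrm{cl}(Z))=\mathrm{cl}(Z)$.*
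3. *The graph joining each $a\in A'$ with $F(a)\subseteq P^\circ$ to the posts of $F(a)\setminus Z$ has a unique minimum cover $X$ with the most posts, and $\mathrm{cl}(Z)=Z\cup(X\cap P)$. This set can be found in $O(\sqrt n\,m)$ time.*

**Proof.** Each term of $h$ is submodular. Let $Z\subseteq Z'$, and let $Y$ and $Y'$ be minimizers above $Z$ and $Z'$, respectively. Since $Y\cap Y'\supseteq Z$,
$$h(Y\cup Y')\le h(Y)+h(Y')-h(Y\cap Y')\le h(Y').$$
So $Y\cup Y'$ is a minimizer above $Z'$. Taking $Z=Z'$ shows that $\mathrm{cl}(Z)$ exists, and the general case gives assertion 1. Assertion 2 is immediate from the definition.

In the graph of assertion 3, the smallest cover with post set $Y\setminus Z$ contains exactly those applicants of the graph with $F(a)\not\subseteq Y$. Its size differs from $h(Y)$ by a constant. This proves the uniqueness and the formula.

Finally, compute a maximum matching by the Hopcroft–Karp algorithm [7]. König's construction gives a minimum cover containing all posts that are not reachable from an unmatched post by an alternating path. Each reachable post is missed by some maximum matching, and so lies in no minimum cover. Hence this cover is $X$. QED

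Fix a matching $M$ and a certificate $\mathcal Q$ of $M$. Abbreviate $B(a)=B(a,M(a))$ and $W(a)=W(a,M(a))$. Let $J_t\subseteq Q_t$ be the set of posts of the $t$-secure edges of $M$, and define
$$T_t=Q_t\setminus J_t,\qquad R_t=\{a\mid (a,M(a))\text{ is $t$-envious}\},\qquad S_t=\{a\mid W(a)\subseteq Q_{t+w(a)}\}.$$
Then
$$\mu(M)=\sum_{t\ge1}\bigl(|T_t|+|R_t|\bigr).\tag{4}$$
Let $h_t$ and $\mathrm{cl}_t$ be given by Lemma 2 for
$$A_t=\{a\notin R_t\cup S_t\mid w(a)\ge t\},\qquad F_t(a)=\{q\mid (a,q)\in E,\ B(a,q)\subseteq Q_{t+w(a)}\}.\tag{5}$$
Note that $h_t$ is determined by $R_t$, $S_t$ and the terms of $\mathcal Q$ of index at least $2t$.

**Lemma 3.** *For every $t\ge1$, the following hold.*

1. *If $Z\subseteq Q_t$, then $\mathrm{cl}_t(Z)\subseteq Q_t$.*
2. *If $Q_{2t}\subseteq Y\subseteq Q_t$, then $h_t(Q_t)-h_t(Y)\le|T_t\setminus Y|$.*
3. *If $Q_{2t}\cup T_t\subseteq Z\subseteq Q_t$, then $\mathrm{cl}_t(Z)=Q_t$.*

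**Proof.** The sets $B(a)$, $W(a)$ and $F_t(a)$ are initial segments of the list of $a$ that do not split a tie. If $a\notin S_t$, then no post worse than $M(a)$ lies in $F_t(a)$. Hence
$$a\notin S_t\ \text{ and }\ B(a)\subseteq Q_{t+w(a)}\quad\Longrightarrow\quad F_t(a)=W(a).\tag{6}$$

*Assertion 1.* Let $Q_t\subsetneq Y\subseteq P^\circ$, and obtain $\mathcal Q'$ from $\mathcal Q$ by replacing $Q_t$ with $Y$. At every level, secure edges remain secure and non-envious edges remain non-envious.

Consider $a\in A_t$ with $F_t(a)\not\subseteq Q_t$ and $F_t(a)\subseteq Y$. As $a\notin R_t$, we have $B(a)\subseteq Q_t$. So $F_t(a)$ properly contains $B(a)$, and thus contains $M(a)$. This means that $B(a)\subseteq Q_{t+w(a)}$, and (6) gives $F_t(a)=W(a)$. Therefore $(a,M(a))$ is $t$-secure for $\mathcal Q'$ but not for $\mathcal Q$. By Lemma 1,
$$0<g(M,\mathcal Q')-g(M,\mathcal Q)\le h_t(Y)-h_t(Q_t).$$
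Hence $\mathrm{cl}_t(Q_t)=Q_t$, and the assertion follows by monotonicity.

*Assertion 2.* Let $p=M(a)\in J_t\setminus Y$. Since $(a,p)$ is $t$-secure, $w(a)\ge t$ and $a\notin R_t$. Since $Q_{t+w(a)}\subseteq Q_{2t}\subseteq Y$ and $p\notin Y$, we also have $a\notin S_t$. So $a\in A_t$. By (6), $F_t(a)=W(a)$, which is contained in $Q_t$ but not in $Y$. Distinct posts $p$ give distinct applicants, and thus
$$h_t(Q_t)-h_t(Y)\le|Q_t\setminus Y|-|J_t\setminus Y|=|T_t\setminus Y|.$$

*Assertion 3.* Put $Y=\mathrm{cl}_t(Z)$. The first two assertions give $Y\subseteq Q_t$ and $h_t(Q_t)\le h_t(Y)$. Since $Y$ is the largest minimizer, $Y=Q_t$. QED

With unit weights there are only two levels, and Lemma 3 is all we need.

**Proof of Theorem 3.** Let $M$ belong to the cell of a seed, and consider the level sequence $(Q,D,\emptyset,\dots)$. Every post of $Q\setminus T$ is matched by a $1$-secure edge, and only applicants in $R$ can have envious edges in $M$. By Lemma 1,
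$$\mu(M)\le|Q|+|D|+|R|-|Q\setminus T|=|D|+|T|+|R|\le k.$$

Conversely, let $\mu(M)\le k$, and take a certificate of $M$. Its terms of index at least $3$ are empty, since otherwise emptying them would decrease $g$. Put $(D,T,R,S)=(Q_2,T_1,R_1,S_1)$. As $T_2=Q_2$, equation (4) gives $|D|+|T|+|R|\le k$. So this is a $k$-seed, with $\pi(a)=M(a)$.

The set $F_1(a)\setminus D$ consists of the most preferred posts of $a$ outside $D$. Hence, up to isolated vertices, $H$ is the graph of Lemma 2 for $h_1$ and $Z=D\cup T$. Lemmas 2 and 3 give $Q=\mathrm{cl}_1(D\cup T)=Q_1$. Thus $\widetilde P=J_1$, and $M$ lies in the cell by the definitions of $J_1$ and $R_1$.

It remains to count the seeds. Put $D'=D\setminus\bigcup_{a\in S}W(a,\pi(a))$. Then $|D'|+|S|\le|D|$, so $(D',T,R,S)$ amounts to a choice of at most $k$ elements from two copies of $A\cup P$. There are at most $\sum_{j\le k}\binom{2n}{j}\le(2\mathrm en/k)^k$ such choices.

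To recover $D$, break ties in a fixed way, start from $D'$, and go through $S$ in a fixed order. Each applicant $a$ adds the first $d_a$ posts of her list that are not yet present, for some $d_a\ge0$. Since $\sum_a d_a\le k$, there are at most $\binom{2k}{k}\le4^k$ choices of these numbers. This proves the bound $(8\mathrm en/k)^k$, and $(8\mathrm e/k)^k$ is largest at $k=8$. For each choice, testing whether it gives a seed and constructing the cell take $O(\sqrt n\,m)$ time. QED

For general weights the number of levels may be exponential in the input size, so we cannot afford to guess the levels that contribute to (4). We will deduce them from the vertices involved.

Return to a certificate $\mathcal Q$ of a matching $M\in\mathcal M_k$. Charge the units counted in (4) to vertices as follows.

- A pair $(t,a)$ with $a\in R_t$ is charged to $a$.
- A pair $(t,p)$ with $p\in T_t$ is charged to $p$, with one exception. If $p=M(a)$, $a\in S_1$ and $t=w(a)+1$, then it is charged to $a$.

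Let $x(v)$ be the total charge of $v$, and let $V$ be the support of $x$. Then $|V|\le x(A\cup P)\le k$.

A *schedule* consists of two functions $\rho,\sigma:A\to\{0,\dots,k\}$ and a list of *insertions* $(t_1,v_1),\dots,(t_j,v_j)$, where $t_1\ge\dots\ge t_j\ge1$ and $v_i\in A\cup P$. Its *output* is a nested level sequence, built from the top down. The terms above all weights and all $t_i$ are empty. Each remaining term $Q_t$ is obtained in three steps.

1. Define $\mathrm{cl}_t$ by (5), using the terms already built and the sets
$$R_t=\{a\mid w(a)-\rho(a)<t\le w(a)\},\qquad S_t=\{a\mid t\le\sigma(a)\}.\tag{7}$$
Set $Y=\mathrm{cl}_t(Q_{t+1})$.
2. For each insertion $(t,v)$ in turn, replace $Y$ by $\mathrm{cl}_t(Y\cup\{q\})$. Here $q=v$ if $v$ is a post. If $v$ is an applicant, then $q$ is the first post on her list outside $Y$, with ties broken in a fixed way.
3. Set $Q_t=Y$.

A schedule that attempts to insert a last resort is discarded.

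**Lemma 4.** *The certificate $\mathcal Q$ is the output of a schedule with the following properties.*

1. *The functions $\rho$ and $\sigma$ vanish outside $V$. There are at most $k$ insertions, and every $v_i$ lies in $V$.*
2. *If $v_i$ is an applicant, then $t_i=w(v_i)+1$.*
3. *If $v_i$ is a post, then $1\le t_i-y_i(v_i)\le2k$. Here $y_i$ is the price vector of the output obtained from $\rho$, $\sigma$ and only the first $i-1$ insertions.*

**Proof.** Let $\rho(a)$ and $\sigma(a)$ be the numbers of levels $t$ with $a\in R_t$ and $a\in S_t$, respectively. Since $\mathcal Q$ is nested, (7) holds. Clearly $\rho(a)\le x(a)$. For $w(a)<t\le w(a)+\sigma(a)$, the post $M(a)$ lies in $Q_t$ and its edge is not $t$-secure, so $M(a)\in T_t$. Hence $\sigma(a)\le k$. If $\sigma(a)>0$, then $a$ receives the exceptional charge, so $a\in V$.

We now choose the insertions at level $t$. Initially $Y=\mathrm{cl}_t(Q_{t+1})$, so $Q_{2t}\subseteq Y\subseteq Q_t$ by Lemma 3. Suppose that $Y\ne Q_t$. Since $\mathrm{cl}_t(Y)=Y$, assertion 3 of Lemma 3 shows that there is a post $p\in T_t\setminus Y$. Use the insertion $(t,v)$, where $v$ is the vertex to which $(t,p)$ is charged.

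The inserted post lies in $Q_t\setminus Y$. This is clear if $v=p$. Otherwise $t=w(v)+1$ and $p\in W(v)\subseteq Q_t$, so the first post of $v$ outside $Y$ lies in $W(v)$. Thus $Y$ grows and stays inside $Q_t$. By assertion 2 of Lemma 2, each insertion increases the integer $h_t(Y)$. By assertion 2 of Lemma 3, we reach $Q_t$ after at most $|T_t|$ insertions. Together with (4), this proves properties 1 and 2.

For property 3, write $(t_i,v_i)=(t,p)$, and let $\mathcal Q'$ be the output with only the first $i-1$ insertions. It agrees with $\mathcal Q$ above level $t$, and $p\notin Q'_t$. Hence $0\le y_i(p)<t$, which settles the case $t\le2k$.

Suppose that $t>2k$. At most $k$ of the sets $T_s$ are nonempty, and $T_t$ is one of them. So $T_s=\emptyset$ for some $s$ with $t-k\le s<t$. Since $2s>t$, the two outputs agree at all levels from $2s$ upward. Both constructions therefore use the same operator $\mathrm{cl}_s$, and $Q_{2s}=Q'_{2s}\subseteq Q'_{s+1}$. By monotonicity and assertion 3 of Lemma 3,
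$$Q'_s=\mathrm{cl}_s(Q'_{s+1})\supseteq\mathrm{cl}_s(Q_{2s})=Q_s\ni p.$$
Thus $y_i(p)\ge s\ge t-k$. QED

We can now prove the main result.

**Proof of Theorem 2.** Enumerate all vectors $x\in\mathbb Z_{\ge0}^{A\cup P}$ with $x(A\cup P)\le k$. For each $x$, let $V$ be its support and enumerate all schedules with the three properties of Lemma 4. Put $(x,y)$ on the list, where $y$ is the price vector of the output.

Given $\rho$, $\sigma$ and the earlier insertions, an insertion is specified by a vertex of $V$ and one of at most $2k$ levels. So the length of the list is at most
$$\binom{n+k}{k}(k+1)^{2k}(2k^2+1)^k.$$
This is $O(n^k)$, and it equals $1$ for $k=0$.

Let $M$ lie in the cell (1) of a listed pair. Every unmatched post satisfies $y(p)\le x(p)$. By (2),
$$\mu(M)\le\sum_{(a,p)\in M}\bigl(y(p)+u_y(a,p)\bigr)+\sum_{p\text{ unmatched}}y(p)\le x(A\cup P)\le k.$$

Conversely, let $M\in\mathcal M_k$. Take a certificate of $M$, with price vector $y$ and charge vector $x$. By Lemma 4, the pair $(x,y)$ is listed. An unmatched post $p$ lies in $T_t$ exactly when $t\le y(p)$, so $x(p)=y(p)$ and $p\notin\widetilde P$. For $(a,p)\in M$, the equality in (3) gives
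$$y(p)+u_y(a,p)=|\{t\mid p\in T_t\}|+|\{t\mid a\in R_t\}|=x(a)+x(p).$$
Hence $M$ lies in the cell (1).

Finally, we bound the work. Consider a schedule whose output has price vector $y$. Call a level *critical* if it is

- the level of an insertion,
- one of $w(a)$, $w(a)-\rho(a)$ and $\sigma(a)$ for an applicant $a$, or
- $y(q)-w(a)$ for an edge $(a,q)$.

At any other level $t$ we have $h_t=h_{t+1}$, so $Q_t=\mathrm{cl}_{t+1}(Q_{t+1})=Q_{t+1}$ and the level can be skipped. There are $O(m+k)$ critical levels. The next one can always be found in $O(m+k)$ operations, because the price $y(q)$ is fixed at a critical level higher than $y(q)-w(a)$. By Lemma 2, one output is therefore computed in $O(\sqrt n\,m^2)$ operations for fixed $k$. Each listed pair requires at most $k+1$ outputs, including those that give the vectors $y_i$. QED

## 4 Optimal Nearly Popular Matching

Let $c:E\to\mathbb Z$ be a cost function.

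**Theorem 4.** *For every fixed $k$ and arbitrary positive integer weights, one can find a minimum cost member of $\mathcal M_k$, or decide that $\mathcal M_k=\emptyset$, in strongly polynomial time, with $O(n^{k+1/2}m^2)$ arithmetic operations. For unit weights, $O(n^{k+1}(m+n\log n))$ operations suffice, and $O(n^{k+1/2}m)$ suffice if costs are ignored.*

**Proof.** As observed in [12], minimizing $c$ over one cell is an assignment problem. It takes $O(n(m+n\log n))$ operations [2]. We solve it for every cell of Theorem 2 or Theorem 3 and keep the best solution. Since $n\le 2m$, this gives the first two bounds. All numbers computed have polynomial encoding length.

By the Mendelsohn–Dulmage theorem [18], a cell is nonempty exactly when $\widetilde E$ contains a set of disjoint edges covering $A$ and one covering $\widetilde P$. The two sets combine into a member of the cell in linear time. So without costs each cell takes $O(\sqrt n\,m)$ time. QED

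The next theorem shows that the number of cells in Theorem 3 is optimal up to a factor $2^{O(k)}$. Under standard assumptions, it also shows that the exponent of the running time must grow with $k$. The closest earlier result is $\mathrm W_l[1]$-hardness for perfect matchings and lists with ties [10].

**Theorem 5.** *The following hold for unit weights and strict lists with at most two posts besides the last resort.*

1. *If $3$ divides $n$ and $1\le k\le n/3$, there is an instance in which $\mathcal M_k$ is not a union of fewer than $\binom{n/3}{k}\ge(n/(3k))^k$ cells.*
2. *Deciding whether $\mathcal M_k\ne\emptyset$ is $\mathrm W[2]$-hard with parameter $k$. Under the Strong Exponential Time Hypothesis, it cannot be done in $O(n^{k-\varepsilon})$ time for any fixed $k\ge2$ and $\varepsilon>0$.*

**Proof.** *Assertion 1.* Give each of $n/3$ applicants one private post besides her last resort. The margin of a matching is the number of applicants at their last resorts. A cell constrains each applicant separately. So a cell containing two distinct matchings of margin $k$ also contains one of larger margin. There are $\binom{n/3}{k}$ matchings of margin $k$.

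*Assertion 2.* Let $\mathcal F$ be a family of nonempty sets with union $U$, and let $\tau$ be the minimum size of a set meeting every member of $\mathcal F$. Create posts $d_i$ for $i\in U$ and $q_C$ for $C\in\mathcal F$. For each pair $(i,C)$ with $i\in C$, create three applicants who rank $d_i$ first and $q_C$ second. We claim that $\min_M\mu(M)=\tau$.

Let $I$ be a hitting set of size $\tau$. Give each $q_C$ to the first applicant of a pair $(i,C)$ with $i\in I$. Give each $d_i$ to the second applicant of some pair $(i,C)$. All other applicants take their last resorts. For $Q_1=P^\circ$ and $Q_2=\{d_i\mid i\in I\}$, every post of $P^\circ$ is matched by a $1$-secure edge, and no edge is envious. By Lemma 1, the margin is at most $\tau$.

Now let $M$ be any matching. Three applicants with the same list compete for two posts, so for each $C$ some applicant $b_C$ adjacent to $q_C$ is at her last resort. Let $\mathcal F_0$ be the family of sets $C$ with $q_C$ unmatched. Let $I_0$ be the set of elements $i$ for which some $q_C$ is held by an applicant of the pair $(i,C)$, and choose one such set $C_i$ for each $i\in I_0$. The sets $C_i$ are distinct. Since $I_0$ meets every set outside $\mathcal F_0$, we have $|\mathcal F_0|+|I_0|\ge\tau$.

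Modify $M$ as follows.

- For each $C\in\mathcal F_0$, move $b_C$ to $q_C$.
- For each $i\in I_0$, move the holder of $d_i$, if any, to her last resort, the holder of $q_{C_i}$ to $d_i$, and $b_{C_i}$ to $q_{C_i}$.

These changes involve disjoint sets of applicants and posts, and each gains at least one net vote. Hence $\mu(M)\ge\tau$, which proves the claim. As Hitting Set is $\mathrm W[2]$-hard [5], so is our problem.

For the last statement we use the splitting argument of Pătraşcu and Williams [17]. Divide the $\nu$ variables of a CNF formula into $k$ nearly equal groups. Let $U$ consist of the truth assignments to single groups. Let $\mathcal F$ contain the set of all assignments to each group and, for each clause, the set of members of $U$ that satisfy it. Then $\tau\le k$ exactly when the formula is satisfiable. The matching instance has size $2^{\nu/k}$, up to a factor polynomial in the length of the formula. An $O(n^{k-\varepsilon})$ algorithm, where we may assume $\varepsilon\le1$, would decide satisfiability in time $2^{(1-\varepsilon/k)\nu}$ up to such a factor. This contradicts the hypothesis. QED

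Two further extensions of Theorem 4 suggest themselves. In the first, a matroid on $P^\circ$ is given, and only matchings whose posts in $P^\circ$ form an independent set are *feasible*, both as solutions and as opponents. For $k=0$ and unit weights, the minimum cost problem is then polynomially solvable [11]. In the second, preferences are partial orders, with the last resort still below all other posts. Both extensions are intractable.

**Theorem 6.** *Suppose that all weights are $1$.*

1. *Under a matroid constraint, every deterministic algorithm that finds a minimum cost member of $\mathcal M_1$ needs $2^{\Omega(n)}$ independence queries in the worst case, even for strict lists.*
2. *With partial orders and no matroid constraint, finding a minimum cost member of $\mathcal M_0$ is NP-hard.*

**Proof.** *Assertion 1.* We use the standard device of hiding one basis among many dependent sets [9, 4]. Take $2s$ applicants, where the $i$-th ranks $p_i$ first and $q_i$ second. Let $\mathcal T$ be the family of sets that contain exactly one of $p_i,q_i$ for every $i$ and exactly $s-1$ of the posts $p_i$. Given $\mathcal H\subseteq\mathcal T$, call a set independent if it has at most $2s$ elements, contains at most $s$ of the posts $p_i$, and is not in $\mathcal H$.

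The two cardinality bounds define a matroid, and $\mathcal H$ consists of some of its bases. So only the augmentation axiom needs checking. Let $I,I'$ be independent with $|I|<|I'|$, and choose $z\in I'\setminus I$ so that $I\cup\{z\}$ obeys the two bounds. If $I\cup\{z\}\in\mathcal H$, then $I'$ is a different set of size $2s$, so it contains another element $z'\notin I$. The set $I\cup\{z'\}$ also obeys the bounds. It is not in $\mathcal H$, since distinct members of $\mathcal T$ share at most $2s-2$ elements. Thus we have a matroid.

Let the edges to the posts $q_i$ cost $0$, and all other edges cost $1$. A feasible matching that uses $j$ of the posts $p_i$ has margin at least $s-j$. Indeed, we can give $s-j$ further applicants their first choices and give the remaining $s$ applicants their second choices. If no last resort is used, the margin is exactly $s-j$, because each applicant's vote is then at most the change in her number of first choices.

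Hence $\mathcal M_1$ has a member of cost at most $s-1$ exactly when $\mathcal H\ne\mathcal T$. The oracles for $\mathcal H=\mathcal T$ and $\mathcal H=\mathcal T\setminus\{I\}$ differ only on $I$. So for $\mathcal H=\mathcal T$ the algorithm must query all $\binom{2s}{s-1}$ members of $\mathcal T$, while $n=8s$.

*Assertion 2.* We reduce from Vertex Cover. For each vertex $v$ of the given graph, create posts $p_v,p'_v,z_v$. For each edge $e$, create posts $p_e,p'_e$. The applicants are listed below, with last resorts omitted.

| Applicant | Posts | Only strict preference |
|---|---|---|
| $a_v$ | $p_v,\ p'_v,\ z_v$ | $p_v$ over $z_v$ |
| $a'_v$ | $p_v,\ p'_v$ | none |
| $a_{e,v}$, for each end $v$ of $e$ | $p_e,\ p'_e,\ p_v$ | $p_e$ over $p_v$ |
| $a_e$ | $p'_e$ | none |

Call a matching *regular* if $a_v,a'_v$ hold $\{p_v,p'_v\}$ for every $v$, the two applicants $a_{e,v}$ hold $\{p_e,p'_e\}$ for every $e$, and every $a_e$ is at her last resort. Edges in no regular matching cost more than the number of vertices of the given graph. The edges $(a_v,p_v)$ cost $1$, and the remaining edges cost $0$. A regular matching $M$ thus costs $|K|$, where $K=\{v\mid(a_v,p_v)\in M\}$.

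Suppose that $a_{e,v}$ holds $p'_e$ in a regular matching and $v\notin K$. Move $a_e$ to $p'_e$, $a_{e,v}$ to $p_v$, $a'_v$ to $p'_v$, and $a_v$ to $z_v$. This gains one vote and loses none. So $K$ is a vertex cover whenever the matching is popular.

Conversely, given a vertex cover $K$, take a regular matching with this set $K$ in which each $p'_e$ is held by some $a_{e,v}$ with $v\in K$. Let $y$ be $1$ on all $p_e,p'_e$ and on $p_v,p'_v$ for $v\in K$, and $0$ elsewhere. Then $u_y=-1$ on the matching edges at posts of price $1$, and $u_y=0$ on the other matching edges. Inequality (2) remains valid for partial orders, so the matching is popular. The minimum cost therefore equals the minimum size of a vertex cover. QED

## 5 Discussions

For preference lists with ties, positive integer weights and fixed $k$, we have described the matchings of margin at most $k$ by $O(n^k)$ cells of the kind found by Matsui and Hamaguchi. Each cell is the vertex set of a face of the assignment polytope, which has $O(m)$ defining constraints. Balas's formulation for a union of polytopes [3] therefore gives an extended formulation of size $O(n^km)$ for the convex hull of $\mathcal M_k$.

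Two quantitative questions remain. For unit weights, a factor of $\sqrt n\,m$ separates our decision algorithm from the conditional lower bound of Theorem 5. For general weights, the constant in front of $n^k$ is $(k+1)^{O(k)}$, and we do not know whether the sharper count of Theorem 3 holds as well.
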